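# Consistency of SVMs with non Positive Definite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machines (SVMs) are often trained with kernels that are not conditionally positive definite (cpd), by running the usual solver to a stationary point. We determine when this procedure learns. For a fixed kernel and a fixed distribution, all stationary points approach the optimal hinge risk if and only if a distance condition on pseudo-Euclidean convex hulls holds. Nonconvexity plays no part in this, since the global optimum is asymptotically the worst stationary point. With a tuned bandwidth, what matters is definiteness in the small. A translation invariant kernel gives universal consistency exactly if it is positive definite. The Gaussian of a geodesic distance on a closed Finsler manifold gives it exactly if the metric is Riemannian, although this kernel may be indefinite at every bandwidth. In these two results the positive statements cover all stationary points. The negative ones cover global optima and local optima of fixed relative radius, under data-dependent tuning.

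**Keywords:** support vector machine, indefinite kernel, universal consistency, reduced convex hull, geodesic kernel

## 1 Introduction

Many useful similarity measures are not cpd. The simplest way to use one is to pass it unchanged to an SVM solver, which still converges to a stationary point [14]. Haasdonk [10] showed that the result separates reduced convex hulls in a pseudo-Euclidean space. He proposed criteria for the suitability of a kernel, and he named two tasks for further work: a learning theory for these classifiers, and an analysis of the quality of their local optima.

For positive definite kernels the basic statistical question is settled. SVMs with universal kernels are universally consistent [22, 24, 25]. Most later work on indefinite kernels changes the method. It learns a positive definite proxy [16], uses similarities as features [1], or works in Krein spaces with the help of an associated positive definite kernel [15, 18, 19]. Recent results on nonconvex quadratic programs show that KKT points are hard to compute [8], already with two negative eigenvalues [26]. We know of no consistency theorem, and no converse, for the unmodified SVM with a non-cpd kernel.

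We give both, in three steps.

1. No stationary point has a larger training loss than the global optima have on average along the regularization path. This yields a risk bound for every bounded symmetric kernel.
2. For a fixed kernel, we read off the limiting risk from the convex hulls of the distribution. This gives a necessary and sufficient criterion for consistency in hinge risk.
3. For the two standard families with a bandwidth, we characterize universal consistency in classification error. For example, the Gaussian of the great circle distance on a sphere is safe, and the Gaussian of the $\ell_1$ distance in the plane is not.

Section 2 fixes notation, and Sections 3, 4 and 5 carry out the three steps. Section 6 draws practical consequences, and Section 7 concludes. The proofs are collected in the Appendix.

## 2 Notation

Throughout, $\mathcal X$ is a separable metric space and $k:\mathcal X^2\to\mathbb R$ is measurable and symmetric with $|k|\le B$. The kernel is *cpd* if $\sum_{i,j}v_iv_jk(x_i,x_j)\ge0$ whenever $\sum_iv_i=0$. We write $r_+=\max(r,0)$ and $\operatorname{sign}0=+1$. Limits of random quantities are in probability.

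### 2.1 SVM

The training data $(x_i,y_i)_{i=1}^n$ are drawn independently from a distribution $P$ on $\mathcal X\times\{\pm1\}$, and $P_n$ is their empirical distribution. The dual problem (SVM-DU) is

$$\max_{\boldsymbol\alpha}\ J(\boldsymbol\alpha)=\sum_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jk(x_i,x_j)\quad\text{s.t.}\quad0\le\alpha_i\le C,\quad\sum_i\alpha_iy_i=0.$$

The classifier is the sign of $f=\sum_i\alpha_iy_ik(x_i,\cdot)+b$. For $0\le\tau<1$, we call a feasible $\boldsymbol\alpha$ together with $b$ a *$\tau$-solution* if

$$y_if(x_i)\ge1-\tau\ \text{ if }\alpha_i<C,\qquad y_if(x_i)\le1+\tau\ \text{ if }\alpha_i>0.\tag{1}$$

This is the usual stopping rule. A *solution* is a $0$-solution, that is, a stationary point with its offset. If only one class occurs in the data, we let $f$ equal its label.

For $0<\rho\le1$, a solution is *$\rho$-optimal* if it maximizes $J$ among the feasible $\boldsymbol\alpha'$ with $\|\boldsymbol\alpha'-\boldsymbol\alpha\|_\infty\le\rho C$. The $1$-optimal solutions are the global optima.

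We abbreviate $t:=nC$ and $a_i:=\alpha_i/C$.

Let $P_X$ be the marginal of $P$ and $\eta(x)=P(Y=1\mid x)$. The classification error and the hinge risk are

$$R(f)=P(\operatorname{sign}f(X)\ne Y),\qquad L(f)=\mathbb E(1-Yf(X))_+.$$

The Bayes error is $R^*=\mathbb E\min(\eta,1-\eta)$. The minimum of $L$ over all measurable functions is $2R^*$, and by [25]

$$R(f)-R^*\le L(f)-2R^*.\tag{2}$$

A method is *universally consistent* if $R(f)\to R^*$ for every $P$.

### 2.2 Convex Hulls of a Distribution

Let $\mathcal W$ be the set of measurable weights $a:\mathcal X\times\{\pm1\}\to[0,1]$ with $\mathbb E[aY]=0$. For $a\in\mathcal W$ define the signed measure $m_a=\mathbb E[aY\mid X]\,P_X$ and

$$\nu(a)=\mathbb Ea,\qquad u_a=\int k(x,\cdot)\,dm_a(x),\qquad Q(a)=\int u_a\,dm_a.$$

If $\nu=\nu(a)>0$, then $2aP/\nu$ restricts to a probability measure on each class. These measures are population versions of points $\mathbf z^+,\mathbf z^-$ in the reduced convex hulls of [5, 10], with reduction parameter $\mu=2/(\nu n)$. Their pseudo-Euclidean squared distance is $4Q(a)/\nu^2$. We set

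$$D(t)=\sup_{a\in\mathcal W}\big(\nu(a)-tQ(a)\big),\qquad\kappa=-\inf_{a\in\mathcal W}Q(a),\qquad\nu^*=\sup\{\nu(a):a\in\mathcal W,\ Q(a)\le0\}.$$

Thus $\kappa\ge0$ measures how negative the squared distance between the hulls can be. The number $\nu^*$ says how far the hulls must be reduced for this distance to become positive. The weight $a(x,y)=\min(\eta,1-\eta)/P(y\mid x)$ has $m_a=0$, so $\nu^*\ge2R^*$.

Since $a(1-yg)\le(1-yg)_+$, every integrable function $g$ satisfies

$$\nu(a)\le L(g)+\int g\,dm_a.\tag{3}$$

A subscript $n$ denotes the same quantities for $P_n$, with weights $(a_i)_{i=1}^n$. In particular

$$J(\boldsymbol\alpha)/t=\nu_n(a)-\tfrac t2Q_n(a),\qquad f=tu_a+b.$$

## 3 Quality of Stationary Points

Without definiteness, $\mathbf w^T\mathbf M\mathbf w=t^2Q_n(a)$ is no squared norm and does not control capacity. The box constraints do this instead.

**Proposition 1 (Sampling of Convex Hulls).** *There is a function $\varepsilon_n\ge0$ of the data, with $\mathbb E\varepsilon_n\le20/\sqrt n$, such that the following hold simultaneously for all $C>0$.*

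*i) Every $\tau$-solution satisfies $|b|\le2+tB$ and $|L(f)-L_n(f)|\le2(1+tB)\varepsilon_n$.*

*ii) For every $a\in\mathcal W_n$ there is $a'\in\mathcal W$, and for every $a'\in\mathcal W$ there is $a\in\mathcal W_n$, with*

$$|\nu_n(a)-\nu(a')|\le2\varepsilon_n,\quad|Q_n(a)-Q(a')|\le3B\varepsilon_n,\quad\|u_a-u_{a'}\|_{L^1(P_X)}\le2B\varepsilon_n.$$

*In particular $|D_n(t)-D(t)|\le3(1+tB)\varepsilon_n$.*

This proposition is a tool, and we claim no novelty for its method. It combines symmetrization for data-dependent classes [4] with contraction, as used for the cut norm in [20]. The rate $n^{-1/2}$ for sampled optima of dense problems such as Max-Cut was recently obtained in [2, 3, 12].

**Theorem 2 (Risk of All Stationary Points).** *For each $C'>0$ let $f_{C'}$ be any global optimum with penalty $C'$. On every data set, every $\tau$-solution $f$ with penalty $C$ satisfies*

$$L_n(f)\le D_n(t)+\tau=\frac1{2C}\int_0^{2C}L_n(f_{C'})\,dC'+\tau\tag{4}$$

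*and*

$$L(f)\le D(t)+\tau+5(1+tB)\varepsilon_n.\tag{5}$$

There can be exponentially many local optima [10, Lemma 5]. By (4), none of them fits the data badly unless the global optima do so too. This supports the observation in [14] that the choice of local solution matters little.

## 4 Consistency for a Fixed Kernel

The global optimum attains the bound (5) asymptotically. This turns the bound into an exact criterion.

**Theorem 3 (Convex Hull Criterion).** *Fix $k$ and $P$, and let $t=nC\to\infty$.*

*i) If $\kappa=0$ and $\sqrt n\,C\to0$, the largest hinge risk among all solutions tends to $\nu^*$. The hinge risks of the global optima tend to $\nu^*$ as well.*

*ii) If $\kappa>0$, the global optima satisfy $L(f)/t\to\kappa$.*

*iii) Suppose in ii) that $P_X(\eta\notin\{0,\frac12,1\})>0$. Suppose also that each $u_a$, $a\in\mathcal W$, is either almost surely constant or has only level sets of probability zero. Then there is $c>0$ such that, with probability tending to one, all global optima have $R(f)\ge R^*+c$.*

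*Consequently, if $\sqrt n\,C\to0$, the following are equivalent: $L(f)\to2R^*$ uniformly over all solutions; $L(f)\to2R^*$ for the global optima; and*

$$Q(a)\ge0\ \text{ for all }a\in\mathcal W,\qquad Q(a)>0\ \text{ whenever }\nu(a)>2R^*.\tag{CH}$$

In geometric terms, the hulls must never have negative squared distance, and they must have positive distance once they are reduced beyond twice the Bayes error. The threshold $2R^*$ is familiar from the $\nu$-SVM with universal kernels [23]. The level set condition in iii) holds for the sigmoid kernel whenever $P_X$ has a density with bounded support, because $u_a$ is then real analytic.

Condition (CH) does not require $k$ to be close to a cpd kernel. If $k\ge c_1$ within each class and $k\le c_0<c_1$ between the classes, then $Q(a)\ge(c_1-c_0)\nu(a)^2/2$, whatever the spectrum of $k$.

Where the classes overlap, however, no indefiniteness is tolerated. Let $k$ be continuous and non-cpd on the support of the measure $\min(\eta,1-\eta)P_X$. Spread a negative direction $\sum_iv_i\delta_{x_i}$ over small balls according to this measure, and scale it down until the measure dominates it. The result has the form $m_a$ with $Q(a)<0$, so $\kappa>0$.

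For universal consistency the obstruction does not depend on the solver or on $C$.

**Proposition 4 (Necessity of cpd for a Fixed Kernel).** *If $k$ is not cpd, there is a distribution on finitely many points, say $r$, with $R^*=0$, such that $R(f)\ge1/r$ for every sample from it, every $C$, every feasible $\boldsymbol\alpha$ and every $b$.*

## 5 Consistency with a Tuned Bandwidth

In practice the kernel has a bandwidth $h$, which is tuned together with $C$. A small bandwidth defeats any finite counterexample, so Proposition 4 says nothing about this case. We consider two families.

**(T) Translation invariant kernels.** Here $\mathcal X=\mathbb R^d$ and $k_h(x,x')=\varphi((x-x')/h)$. The *window* $\varphi$ is even and continuous, with $\int\varphi>0$ and $|\varphi(v)|=O((1+|v|)^{-d-1})$.

**(G) Gaussian distance substitution kernels** [11]. Here $\mathcal X$ is a compact connected smooth $d$-manifold without boundary. It carries a Finsler metric, by which we mean a smoothly varying norm on the tangent spaces. We set $k_h=\exp(-\operatorname{dist}^2/h^2)$, where $\operatorname{dist}$ is the geodesic distance. The metric is Riemannian if all tangent norms are Euclidean.

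We call a training rule *admissible* if it returns a $\rho$-optimal solution for some fixed $\rho>0$ and uses a bandwidth in a range $[h_n^-,h_n^+]$ with $h_n^+\to0$ and $n(h_n^-)^d\to\infty$. Within these limits, the choice of $h$, of $C\in(0,\infty)$ and of the solution may depend on the data in any way.

**Theorem 5 (Characterization of Universal Consistency).** *For either family the following are equivalent.*

*i) In case (T), $\varphi$ is positive definite. In case (G), the metric is Riemannian.*

*ii) With $C=n^{-3/4}$ and $h=n^{-1/(8d)}$, for every $P$ the largest classification error among all solutions tends to $R^*$.*

*iii) Some admissible rule is universally consistent.*

For (T), the implication from i) to ii) is classical SVM theory, and the converse is new. It excludes, for instance, the Epanechnikov window.

For (G), the positive direction is new as well. The geodesic Gaussian kernel can be positive definite for all $h$ only on flat manifolds [9], and on spheres it is positive definite for no $h$ [6]. Theorem 5 shows that these facts do not obstruct learning. The reason is that curvature costs less than every power of $h$.

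**Lemma 6 (Almost Positivity of Geodesic Kernels).** *Let the manifold in (G) be Riemannian, and embed it isometrically in $\mathbb R^N$ [17]. For every integer $j\ge1$ there is $c_j$ such that, for all small $h$ and all signed measures $m$ on $\mathcal X$ of total variation at most one,*

$$\iint e^{-\operatorname{dist}(x,x')^2/h^2}dm\,dm\ \ge\ \frac12\iint e^{-|x-x'|^2/h^2}dm\,dm-c_jh^j.$$

A negative value of the Fourier transform $\hat\varphi(\xi)=\int\varphi(v)\cos(\xi\cdot v)\,dv$, in contrast, survives every rescaling. It leaves no good choice of $C$. If $C$ is small, the offset overrides a weak local majority. If $C$ is large, the objective is improved by stripes of frequency $\xi/h$ in the region where the classes overlap.

**Lemma 7 (Instability).** *Let $\varphi$ be a window with $\hat\varphi(\xi)<0$ for some $\xi$, and let $0<\rho\le1$. There are a distribution $P$ on $[0,1]^d\times\{\pm1\}$ and constants $c,\zeta>0$ with the following property. Fix a bandwidth range as above. With probability tending to one, we have $R(f)\ge R^*+c$ simultaneously for all $h$ in this range, all kernels $k$ with*

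$$|k(x,x')-\varphi((x-x')/h)|\le\zeta\,(1+|x-x'|/h)^{-d-1},\tag{6}$$

*all $C>0$ and all $\rho$-optimal solutions.*

So even a rule that knows $P$ cannot tune its way out. The offset is essential to this statement. Without it, a very small $C$ gives the Parzen window classifier, which needs no definiteness.

## 6 Suitability Criteria

We return to the criteria of [10, Section 6].

**Sign of $\mathbf w^T\mathbf M\mathbf w$:** The proof of Theorem 2 shows that every solution has

$$L_n(f)=\frac{\sum_i\alpha_i-\mathbf w^T\mathbf M\mathbf w}{nC}.$$

By Proposition 1 this also gives $L(f)$, up to $2(1+tB)\varepsilon_n$. Condition (CH) is the population form of the sign criterion.

**Negative eigenvalues:** A guarantee needs only their size, however many there are. Let $T$ be the integral operator of $k$ on $L^2(P_X)$, let $T_+$ be its positive part, and suppose that no eigenvalue is below $-\lambda<0$. The density $e$ of $m_a$ has $|e|\le1$, so $Q(a)\ge\|T_+^{1/2}e\|^2-\lambda$. For $g=T_+^{1/2}\psi+b$, inequality (3) gives

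$$D(t)\le L(g)+\|\psi\|^2/(4t)+t\lambda.$$

At the best $t$, every solution therefore has hinge risk at most $L(g)+\|\psi\|\sqrt\lambda$, plus the sampling term of (5).

**The sigmoid kernel:** On a compact set, $\frac12e^{2r}(1+\tanh(\langle x,x'\rangle-r))$ is within $O(e^{-2r})$ of $e^{2\langle x,x'\rangle}$, which is a universal kernel [22]. Adding a constant to a kernel does not change the SVM, and a positive factor is absorbed in $C$. By (5) and inequality (9) in the Appendix, all solutions of the sigmoid SVM with $r=\log n$ and $C=n^{5/4}$ are universally consistent on that set.

## 7 Conclusion

Whether a non-cpd SVM is safe is decided by the geometry of the convex hulls, and local optima add no further risk. A fixed kernel must satisfy (CH), which forces it to be cpd where the classes overlap. The two families with a shrinking bandwidth must be positive definite in the limit of small scales, and nothing more is needed.

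Some cases are not covered. The converse in Theorem 5 does not exclude a consistent selection of saddle points, or of local optima whose radius $\rho$ tends to zero. It also does not treat bandwidths outside the usual local range. For a single distribution, (CH) is exact for the hinge risk, while for the classification error we have sufficiency and the partial converse in Theorem 3 iii).

## A Proofs

*Proof of Proposition 1 (Sampling of Convex Hulls).* Let $\mathcal G$ be the convex symmetric class of functions

$$g(x,y)=c_0+c_1y+\frac yB\int k(x',x)\,dm(x'),\qquad|c_0|,|c_1|\le1,\quad|m|\le P_X+P_{n,X}.$$

Put $\varepsilon_n=\sup_{g\in\mathcal G}|P_ng_+-Pg_+|$. The supremum can be taken over a countable set of parameters, because $L^1(P_X)$ is separable.

Write $z_i=(x_i,y_i)$ and draw an independent sample $(z_i')$. Define $\mathcal G'\supset\mathcal G$ by allowing $|m|\le P_X+P_{n,X}+P'_{n,X}$. This class is unchanged when $z_i$ and $z_i'$ are swapped. Let $\sigma_i$ be independent random signs. Jensen's inequality and symmetrization give the first bound below. The contraction inequality [13, Theorem 4.12] removes the 1-Lipschitz map $r\mapsto r_+$ at the cost of a factor two, which gives the second:

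$$\mathbb E\varepsilon_n\le\mathbb E\sup_{\mathcal G'}\Big|\frac1n\sum_i\sigma_i\big(g_+(z_i)-g_+(z_i')\big)\Big|\le4\,\mathbb E\sup_{\mathcal G'}\Big|\frac1n\sum_i\sigma_ig(z_i)\Big|.$$

The last supremum is at most

$$\Big|\frac1n\sum_i\sigma_i\Big|+\Big|\frac1n\sum_i\sigma_iy_i\Big|+\int\Big|\frac1{nB}\sum_i\sigma_iy_ik(x',x_i)\Big|\,d(P_X+P_{n,X}+P'_{n,X})(x').$$

Given the samples, each modulus has expectation at most $n^{-1/2}$. Hence $\mathbb E\varepsilon_n\le20/\sqrt n$.

i) If both classes occur, (1) excludes $\boldsymbol\alpha=0$, so both classes contain a support vector. Applying (1) to these and using $|u_a|\le B$ gives $|b|\le2+tB$. With one class we have $|b|=1$. Therefore $(1-yf(x))/(2+2tB)$ lies in $\mathcal G$, which proves i).

ii) Fix $a\in\mathcal W_n$, and let $a'$ range over all $[0,1]$-valued weights, balanced or not. For $g\in\mathcal G$,

$$P_n(ag)\le P_ng_+\le Pg_++\varepsilon_n=\max_{a'}P(a'g)+\varepsilon_n.$$

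The set of these $a'$ is convex and weakly compact in $L^2(P)$. The function $P_n(ag)-P(a'g)$ is affine in each of $a',g$ and weakly continuous in $a'$. By the minimax theorem [7] and the symmetry of $\mathcal G$, a single $a'$ satisfies

$$|P_n(ag)-P(a'g)|\le\varepsilon_n\quad\text{for all }g\in\mathcal G.$$

We insert four test functions.

- The choice $g=1$ gives $|\nu_n(a)-\nu(a')|\le\varepsilon_n$.
- The choice $g=y$ gives $|\mathbb E[a'Y]|\le\varepsilon_n$.
- The choice $c_0=c_1=0$, $m=m_a+m_{a'}$ gives $|Q_n(a)-Q(a')|\le B\varepsilon_n$.
- The choice $c_0=c_1=0$, $m=\operatorname{sign}(u_a-u_{a'})P_X$ gives $\|u_a-u_{a'}\|_1\le B\varepsilon_n$.

Now scale $a'$ down on the heavier class until it is balanced. This removes mass at most $\varepsilon_n$, so it changes $\nu$, $Q$ and $u$ by at most $\varepsilon_n$, $2B\varepsilon_n$ and $B\varepsilon_n$. The same argument works with $P$ and $P_n$ exchanged. □

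*Proof of Theorem 2 (Risk of All Stationary Points).* Let $r_i=1-y_if(x_i)$. By (1), $r_i>\tau$ implies $a_i=1$, and $r_i<-\tau$ implies $a_i=0$. Hence $0\le(r_i)_+-a_ir_i\le\tau$. Averaging and using $\sum_ia_iy_i=0$ gives

$$0\le L_n(f)-\big(\nu_n(a)-tQ_n(a)\big)\le\tau.\tag{7}$$

This proves the inequality in (4), and Proposition 1 then gives (5).

For the equality in (4), consider

$$H(s)=sD_n(s/2)=\max_{a\in\mathcal W_n}\big(s\nu_n(a)-\tfrac12s^2Q_n(a)\big).$$

This function is locally Lipschitz. Where it is differentiable, $H'(s)=\nu_n(a)-sQ_n(a)$ for every maximizer $a$. By (7) this equals $L_n(f_{s/n})$. Integrating over $(0,2t)$ and dividing by $2t$ gives the claim. □

*Proof of Theorem 3 (Convex Hull Criterion).* A global optimum has $\nu_n-\frac t2Q_n=D_n(t/2)$ and $\nu_n-\frac t4Q_n\le D_n(t/4)$. Three times the first relation minus twice the second, together with (7), gives

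$$3D_n(t/2)-2D_n(t/4)\le L_n(f)\le D_n(t).\tag{8}$$

By Proposition 1, the same holds for $D$ and $L$ up to $O((1+tB)\varepsilon_n)$.

The set $\mathcal W$ is weakly compact in $L^2(P)$. The kernel $yy'k(x,x')$ defines a compact operator, so $Q$ is continuous along weakly convergent sequences.

i) If $\kappa=0$, then $D$ is nonincreasing and $D\ge\nu^*$. A maximizer $a_t$ in the definition of $D(t)$ has $0\le Q(a_t)\le1/t$ and $\nu(a_t)\ge D(t)$. A weak limit point of the $a_t$ thus has $Q=0$ and $\nu\ge\lim D(t)$. Hence $D(t)\to\nu^*$. Since $t\varepsilon_n\to0$, the claims follow from (5) and (8).

ii) We have $t\kappa\le D(t)\le1+t\kappa$. Insert this in (8) and divide by $t$.

iii) Suppose the claim fails. Then there are samples of growing size with $\varepsilon_n\to0$, and global optima $f_n$ on them with $R(f_n)\to R^*$. Their weights satisfy $Q_n\to-\kappa$, by optimality and Proposition 1 ii).

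Match these weights to elements of $\mathcal W$ as in that proposition. Along a subsequence, the matched weights converge weakly to some $a$ with $Q(a)=-\kappa$, and $b_n/t\to\beta$. Then $f_n/t\to v:=u_a+\beta$ in $L^1(P_X)$.

Since $Q(a)\ne0$, the function $u_a$ is not constant, so $v\ne0$ almost surely. It follows that $R(v)=\lim R(f_n)=R^*$, so $s=\operatorname{sign}v$ is a Bayes classifier. By the estimate in ii),

$$\mathbb E(-Yv)_+=\lim L(f_n)/t=\kappa=-Q(a)=\mathbb E[a\cdot(-Yv)].$$

Therefore $a=\mathbf 1\{y\ne s(x)\}$ almost surely, and $m_a=-s\min(\eta,1-\eta)P_X$. Define

$$\bar a(x,y)=\mathbf 1\{y=s(x)\}\,\frac{\min(\eta,1-\eta)}{\max(\eta,1-\eta)}.$$

Then $m_{\bar a}=-m_a$, so $\bar a$ also minimizes $Q$ on $\mathcal W$.

By the assumption on $\eta$, the set $\{\epsilon<\bar a<1-\epsilon\}$ has positive probability for some $\epsilon>0$. Every bounded $e$ supported on this set with $\mathbb E[eY]=0$ is a feasible direction with either sign. Hence $\mathbb E[eYu_a(X)]=0$ for all such $e$, and $u_a$ is constant on the set. This contradicts the level set condition.

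The final equivalence follows from i), ii) and $\nu^*\ge2R^*$, because (CH) says that $\kappa=0$ and $\nu^*=2R^*$. □

*Proof of Proposition 4 (Necessity of cpd for a Fixed Kernel).* Choose distinct points whose kernel matrix $\mathbf K$ has a negative direction in $\mathbf 1^\perp$. A minimizer of $\mathbf v^T\mathbf K\mathbf v$ on the unit sphere of $\mathbf 1^\perp$ satisfies $\mathbf K\mathbf v=-\lambda\mathbf v+c\mathbf 1$ with $\lambda>0$. Discard the points with $v_i=0$. Let $P$ be uniform on the remaining $r$ points, with labels $\operatorname{sign}v_i$.

Any feasible $\boldsymbol\alpha$ gives $f=\sum_j\beta_jk(x_j,\cdot)+b$ with $\sum_j\beta_j=0$ and $\beta_jv_j\ge0$. Thus

$$\sum_iv_if(x_i)=-\lambda\sum_j\beta_jv_j\le0.$$

If all $r$ points were classified correctly, this sum would be positive. □

*Proof of Lemma 6 (Almost Positivity of Geodesic Kernels).* The function $w_0=\operatorname{dist}^2-|x-x'|^2$ is smooth near the diagonal of $\mathcal X^2$. Geodesics have bounded curvature in $\mathbb R^N$, so $0\le w_0\le c|x-x'|^4$ there. Compose $w_0$ in both arguments with the nearest point projection onto $\mathcal X$. Then multiply by a nonnegative cutoff that equals one near the diagonal of $\mathcal X^2$. We obtain $w\in C_c^\infty(\mathbb R^{2N})$ with $0\le w\le c|x-x'|^4$, and on $\mathcal X^2$

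$$e^{-\operatorname{dist}^2/h^2}=e^{-|x-x'|^2/h^2}e^{-w/h^2}+O(e^{-c'/h^2}).$$

For $z\in\mathbb R^N$ put $v=(x-z)/h$ and $v'=(x'-z)/h$. With $\psi(v)=e^{-2|v|^2}$ and $A=(4/\pi)^{N/2}$,

$$e^{-|x-x'|^2/h^2}=Ah^{-N}\int\psi(v)\psi(v')\,dz.$$

We expand the factor $e^{-w/h^2}$ inside this integral. Let $r=\log(1/h)$. All derivatives of $w$ of order at most three vanish at $(z,z)$. For $|v|,|v'|\le r$, Taylor expansion of $w$ at $(z,z)$ to order $j+2$, and of the exponential to order $j$, gives

$$e^{-w(x,x')/h^2}=1+h^2\sum_{|p|,|q|\le M}c_{pq}(z,h)\,v^pv'^q+O(h^j).$$

Here $p,q$ are multi-indices, $M$ depends only on $j$, and the coefficients are uniformly bounded.

For $\max(|v|,|v'|)>r$, the left side is at most one and the sum grows polynomially in $v,v'$. Against the weight $h^{-N}\psi(v)\psi(v')\,dz$, this region contributes an error $O(e^{-r^2})=O(h^j)$. With $F_p(z)=\int v^p\psi(v)\,dm(x)$ we obtain

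$$\iint e^{-\operatorname{dist}^2/h^2}dm\,dm=Ah^{-N}\int\Big(F_0^2+h^2\sum_{p,q}c_{pq}F_pF_q\Big)dz+O(h^j).$$

Since $\psi$ is Gaussian, we have

$$|\hat F_p(\xi)|\le c(1+|h\xi|)^M|\hat F_0(\xi)|,\qquad|\hat F_0(\xi)|\le ch^Ne^{-|h\xi|^2/8}.$$

Splitting the Plancherel integral at $|h\xi|=r$ gives

$$h^{-N}\|F_p\|_2^2\le c\,r^{2M}h^{-N}\|F_0\|_2^2+O(h^j).$$

As $h^2r^{2M}\to0$, the sum over $p,q$ contributes at most $\frac12Ah^{-N}\|F_0\|_2^2+O(h^j)$ in modulus for small $h$. Finally, $Ah^{-N}\|F_0\|_2^2=\iint e^{-|x-x'|^2/h^2}dm\,dm$. □

*Proof of Lemma 7 (Instability).* A positive factor in the kernel is absorbed in $C$, so assume $\int\varphi=1$. Put

$$\sigma=-\hat\varphi(\xi),\qquad\delta=\min\{1/4,\ \rho\sigma/256\},\qquad\gamma=\delta^2/2.$$

Split $I=[0,1]^d$ along the first coordinate into halves $I_+$ and $I_-$. Define $P$ by the joint densities $p_\pm$ of the two classes:

$$p_+=\delta,\ \ p_-=0\ \text{ on }I_+,\qquad p_\pm=(2-\delta\mp\gamma)/2\ \text{ on }I_-.$$

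The Bayes classifier is $s=\pm1$ on $I_\pm$. If $W\subset I$ is the set where $\operatorname{sign}f\ne s$, then $R(f)-R^*\ge\gamma|W|$. Functions on $I$ are extended by zero in convolutions.

Partition $I$ into dyadic cells of side $\ell\le1/2$. Let $\tilde p_\pm$ be the histogram estimates of $p_\pm$, and put $\tilde p=\tilde p_++\tilde p_-$. We have $\mathbb E\|\tilde p_\pm-p_\pm\|_2^2\le1/(n\ell^d)$, and we can choose $\ell$ with $\ell/h_n^-\to0$ and $n\ell^d\to\infty$. It therefore suffices to prove a deterministic statement: for a $\rho$-optimal solution, the quantities

$$h,\qquad\ell/h,\qquad\zeta,\qquad\|\tilde p_\pm-p_\pm\|_2,\qquad|W|$$

cannot all be smaller than some positive constant depending on $\varphi$ and $\rho$. Suppose instead that they all tend to zero along a sequence of instances. Below, $o(1)$ refers to this sequence. Almost surely all examples in $I_+$ are positive, and we assume so.

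*Discretization.* Put $\theta=1/(nCh^d)$, $U=\theta f$ and $\varphi_h=h^{-d}\varphi(\cdot/h)$. Let $g$ be the histogram of the signed measure $\frac1n\sum_ia_iy_i\delta_{x_i}$, so that $|g|\le\tilde p$. Let $V=\varphi_h*g+\theta b$, and define

$$\omega(v)=\sup_{|v'-v|\le2\sqrt d\,\ell/h}\Big(|\varphi(v')-\varphi(v)|+\zeta(1+|v'|)^{-d-1}\Big),\qquad E=h^{-d}\omega(\cdot/h)*\tilde p.$$

Dominated convergence gives $\int\omega=o(1)$, so $\|E\|_2=o(1)$ by Young's inequality. By (6),

$$|U(x')-V(x)|\le E(x)\quad\text{whenever }x,x'\text{ lie in the same cell.}\tag{$*$}$$

Since $\sum_ia_iy_i=0$, the number $G:=\int_{I_+}g=-\int_{I_-}g$ satisfies $0\le G\le\delta/2+o(1)$.

*Step 1: a function with the correct sign is small.* The function $U-\theta b$ is bounded in $L^2(I)$. The number $\theta b$ is bounded too, since otherwise $U$ would have one sign on most of $I$, contrary to $|W|=o(1)$. Hence $\int_W|U|=o(1)$. Using $\int s=0$ and $\|\varphi_h*s-s\|_2=o(1)$, we get

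$$\int_I|U|=\int_IsV+o(1)=\int(\varphi_h*s)\,g+o(1)=2G+o(1).$$

By $(*)$ and $p_++p_-\le2$,

$$S:=\frac1n\sum_i|U(x_i)|\le\int_I\tilde p\,(|V|+E)\le4G+o(1).$$

In particular $S\le2\delta+o(1)$.

*Step 2: optimality forces $\theta\ge3\delta$.* Define

$$\Gamma(a',a'')=\frac1{n^2h^d}\sum_{i,j}a'_ia''_jy_iy_jk(x_i,x_j).$$

The objective is a positive multiple of $\theta\nu_n(a)-\frac12\Gamma(a,a)$. Every $a'\in\mathcal W_n$ satisfies $|\Gamma(a,a')|=|\frac1n\sum_ia'_iy_iU(x_i)|\le S$.

Let $\chi(x)=\frac12\cos(\xi\cdot x/h)\mathbf 1_{I_-}(x)$. Put $a_i^*=(y_i\chi(x_i))_+/p_{y_i}(x_i)$ for $x_i\in I_-$, and $a_i^*=0$ otherwise. These weights lie in $[0,1]$, because $p_\pm\ge3/4$ on $I_-$. Their signed histogram is within $o(1)$ of $\chi$ in $L^2$. Since $\xi\ne0$, the weights of the two classes have the same positive limit. We may therefore balance $a^*$ by multiplying one class by $1-o(1)$.

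Apply the estimate $(*)$ to $a^*$ in place of $a$. Since $\varphi_h*\cos(\xi\cdot{}/h)=-\sigma\cos(\xi\cdot{}/h)$ and boundary effects vanish as $h\to0$,

$$\Gamma(a^*,a^*)=\int\chi\,(\varphi_h*\chi)+o(1)=-\sigma\int\chi^2+o(1)=-\sigma/16+o(1).$$

The point $(1-\rho)a+\rho a^*$ is feasible and differs from $a$ by at most $\rho$ in each coordinate. Moving to it changes $\theta\nu_n-\frac12\Gamma$ by at least

$$-\rho\theta-2\rho S+\rho^2\sigma/32-o(1).$$

By $\rho$-optimality this change is not positive. Hence $\theta\ge\rho\sigma/32-4\delta-o(1)$, and eventually $\theta\ge3\delta$.

*Step 3: stationarity excludes $\theta\ge3\delta$.* Suppose a cell in $I_-$ contains a training point with $f(x_i)\ge1$. By $(*)$, $U\ge\theta-2E$ on that cell. So the cell lies in $W\cup\{E\ge3\delta/2\}$, a set of measure $o(1)$. As $\tilde p$ is bounded in $L^2$, such cells contain an $o(1)$ fraction of the data.

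All other positive examples in $I_-$ have $a_i=1$ by (1). Therefore

$$-G=\int_{I_-}g\ge\int_{I_-}(p_+-p_-)-o(1)=-\gamma/2-o(1).$$

Step 1 now gives $S\le2\gamma+o(1)$.

By (1), each example in $I_+$ has $a_i=1$ or $U(x_i)\ge\theta$. In both cases $1\le a_i+|U(x_i)|/\theta$. Summing over these examples and dividing by $n$ yields

$$\frac\delta2\le G+\frac S\theta+o(1)\le\frac{\delta^2}4+\frac\delta3+o(1).$$

This is impossible for $0<\delta\le1/4$. □

*Proof of Theorem 5 (Characterization of Universal Consistency).* i) ⇒ ii). Here $t=n^{1/4}$, so $t\varepsilon_n\to0$, $th^d\to\infty$ and $th^{3d}\to0$. By (2) and (5), it suffices to show $\limsup D(t)\le2R^*$, where $D$ refers to the kernel $k_h$.

Suppose that a function $g$ and constants $A,\epsilon$ satisfy $(\int g\,dm_a)^2\le A\,(Q(a)+\epsilon)$ for all $a\in\mathcal W$. Then (3) and the inequality $x-tx^2/A\le A/(4t)$ give

$$D(t)\le L(g)+\frac A{4t}+t\epsilon.\tag{9}$$

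In case (T), Bochner's theorem gives $\hat\varphi\ge0$ and

$$Q(a)=(2\pi)^{-d}\int h^d\hat\varphi(h\xi)\,|\hat m_a(\xi)|^2\,d\xi.$$

Let $g$ be a Schwartz function whose Fourier transform has compact support. For small $h$ we have $\hat\varphi(h\xi)\ge\hat\varphi(0)/2$ on that support. By the Cauchy–Schwarz inequality, (9) applies with $A=O(h^{-d})$ and $\epsilon=0$. Hence $\limsup D(t)\le L(g)$. Such $g$ are dense in $C_0(\mathbb R^d)$, and thus in $L^1(P_X)$, so $L(g)$ can be made arbitrarily close to $2R^*$.

In case (G), embed $\mathcal X$ as in Lemma 6. For a continuous function $g_0$ put

$$g(x)=(\pi h^2)^{-d/2}\int_{\mathcal X}e^{-|x-z|^2/h^2}g_0(z)\,d\mathrm{vol}(z).$$

Then $g\to g_0$ uniformly on $\mathcal X$. The squared norm of $g$ in the Hilbert space of the Euclidean Gaussian kernel is $(\pi h^2)^{-d/2}\int gg_0\,d\mathrm{vol}=O(h^{-d})$. By Lemma 6 with $j=3d$, inequality (9) applies with $A=O(h^{-d})$ and $\epsilon=O(h^{3d})$. Hence $\limsup D(t)\le L(g_0)$, and continuous functions are dense in $L^1(P_X)$.

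ii) ⇒ iii). Use the parameters of ii) and return a global optimum.

iii) ⇒ i). In case (T), a window that is not positive definite has $\hat\varphi(\xi)<0$ for some $\xi$. Lemma 7 then gives, for any admissible rule, a distribution on which it fails.

In case (G), suppose that the tangent norm $\|\cdot\|$ at some point is not Euclidean, and put $\varphi(v)=e^{-\|v\|^2}$. This window is not positive definite, by Schoenberg's argument [21]. Indeed, otherwise scaling would make $e^{-\lambda\|v\|^2}$ positive definite for all $\lambda>0$, so $-\|x-x'\|^2$ would be cpd. The points $0,u+v,u,v$ with coefficients $1,1,-1,-1$ would then give

$$\|u+v\|^2+\|u-v\|^2\le2\|u\|^2+2\|v\|^2.$$

Substituting $u+v$ and $u-v$ gives the reverse inequality. So the parallelogram law would hold, and the norm would be Euclidean.

Take $\zeta$ and $P$ from Lemma 7 for this window and for the radius $\rho$ of the given rule. On a sufficiently small coordinate cube around the point, the ratio $\operatorname{dist}(x,x')/\|x-x'\|$ is uniformly as close to one as we wish. Rescale this cube to $[0,1]^d$, and rescale the bandwidths by the same factor. Then $k_h$ satisfies (6) for every $h$. By Lemma 7, the rule is inconsistent for the copy of $P$ on this cube. □
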